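# THE PRICE OF UNKNOWN TRANSFER IN ONLINE SERVING WITH A SHARED SMALL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A service that routes requests between a large and a small model can pay to fine-tune the small one. Existing analysis gives each request cluster a separate learning curve. In practice the clusters share one model, and training on any data source can affect all of them. We determine, up to logarithmic factors, the cost of not knowing this transfer. There are $T$ requests, $K$ clusters and $d$ data sources. Losses are unknown functions of the entire vector of update counts, subject only to diminishing returns. This includes all nonincreasing convex losses, smooth or not. If the oracle makes $B^\star$ updates and $d\le H\le T$, the best regret bound of the form $(T/H)B^\star+A$ has

$$A=\widetilde\Theta\big(\min\{T,\ H+(dH)^{3/4}+\sqrt{KT}\}\big).$$

Sublinear regret is therefore possible until $dB^\star\approx T^{4/3}$, well past the point where trying every source would use up the horizon. The lower bound allows unlimited checkpoints and pilot runs. The algorithm measures the effect of removing past updates, and an entropy compression argument bounds the cost of these measurements.

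## 1 INTRODUCTION

Anonymous (2027) introduced a serving problem in which each request goes to a large model or a small model, and the learner may also pay to fine-tune the small model. Their analysis assumes that an update on one cluster changes only that cluster's loss. Their experiments train one local model for all clusters, and they leave generalization across clusters to future work.

Sharing changes the problem. The data that improves a cluster may come from elsewhere, and some sources may help only in combination. The learner must discover what to train on from noisy losses, and every model it wants to evaluate must first be trained. With $d$ sources, the obvious way to match every allocation of $H$ updates is to train $H$ times on each source. This costs $dH$.

We show that the optimal cost is $\widetilde\Theta(H+(dH)^{3/4})$. To see the exponent, merge the sources into $q$ groups. Training whole groups costs $dH/q$, while comparing the groups takes about $q$ measurements of accuracy $1/q$, or $q^3$ requests. The two costs balance at $(dH)^{3/4}$. The main work is to show that nearly $q$ measurements suffice for an arbitrary nonsmooth convex loss, and that no other design does better.

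The contributions are as follows:

- We give an efficient algorithm with regret $(T/H)B^\star+\widetilde O(H+(dH)^{3/4})+O(\sqrt{KT})$ under arbitrary transfer with diminishing returns.
- We prove a matching lower bound up to powers of $\log d$. Once $H\ge d^3$, unknown transfer costs only logarithmic factors.
- When sources are substitutes, we achieve the rate in a single training run. The upper and lower bounds for such learners match up to constants.
- We show that an assumption of this kind is needed. If one only knows that every fixed mixture has a linear-then-flat learning curve, the cost is $\widetilde\Theta(dH)$.

### 1.1 Related Work

**Bandits with evolving rewards.** The closest work is Anonymous (2027), whose two-instance argument we reuse. Rising bandits assign one concave curve to each arm (Metelli et al., 2022). In graph-triggered bandits a pull also advances neighboring arms, but each reward still depends on a single counter (Genalti et al., 2026). Salem et al. (2021) obtain $\widetilde O(\sqrt T)$ regret along monotone trajectories for separable smooth convex losses satisfying a Polyak–Łojasiewicz inequality. Our losses need not be separable or smooth.

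**Data mixtures and convex bandits.** Mixtures have been optimized by tree search with model reuse (Faw et al., 2020), Bayesian optimization (Chen et al., 2025) and gradient methods (Das et al., 2026). Convex bandit algorithms handle nonsmooth losses (Agarwal et al., 2011), but they move between query points for free. Here, training even $d$ such points separately can cost $dH$. We know of no earlier tight bound on the combined cost of training and evaluation.

**Techniques.** The algorithm uses multiplicative reweighting as in online covering (Buchbinder & Naor, 2009), together with binary splitting from group testing. Its checkpoint schedule adapts tree-structured cross-validation (Joulani et al., 2015) and reductions for deletions known in advance (Chan, 2012; Peng & Rubinstein, 2023). Its analysis is in the spirit of Moser's (2009) entropy compression. The single-run method is a noisy form of threshold greedy (Badanidiyuru & Vondrák, 2014; Soma & Yoshida, 2015). The lower bound uses a mixture over a cover, following Yang & Barron (1999).

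## 2 PROBLEM SETUP

There are $T$ rounds. The cluster $k_t\in[K]$ of each request is drawn independently from an unknown distribution $p$. The small model can be fine-tuned on $d$ data sources, for example the stored examples of each cluster. A *checkpoint* is a saved small model, described by its update counts $x\in\mathbb N^d$. Initially only $x=0$ is stored.

After seeing $k_t$, the learner takes one of three actions:

- $L$: serve with the large model.
- $m$: serve with a stored checkpoint.
- $F$: serve with the large model, choose a stored checkpoint $x$ and a source $j$, and create the checkpoint $x+e_j$.

A *single-run* learner always uses its newest checkpoint. We write $|x|$ for the $\ell_1$ norm and compare vectors coordinatewise.

### 2.1 Feedback and Loss Model

On cluster $k$, the three actions have expected losses $\ell_k$, $M_k(x)$ and $\ell_k+c$. The values $\ell_k,M_k(x)\in[0,1]$ are unknown, and $c\in(0,1]$ is a constant. The learner observes its loss with noise. After $F$ it also observes $M_{k_t}(x+e_j)$ with noise. Noise terms are independent, centered and 1-sub-Gaussian.

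An instance has **diminishing returns** if, for every $k$ and $x$, there is a *price vector* $g_k(x)\in\mathbb R_+^d$ such that

$$M_k(x')\ge M_k(x)-g_k(x)\cdot(x'-x)\qquad\text{whenever }x'\ge x\text{ or }x'\le x.\tag{1}$$

Thus further updates gain at most their price, and removing updates loses at least their price. In particular, $M_k$ is nonincreasing. Prices are never observed. We call this class $\mathcal D$.

The class contains every nonincreasing convex loss on $\mathbb R_+^d$ with values in $[0,1]$. Take a negative subgradient in the nonzero coordinates of $x$, and price 1 in the others.

It also contains the class $\mathcal S$ of **substitutes**, in which the gain $M_k(x)-M_k(x+e_j)$ is nonnegative and nonincreasing in $x$. For $\mathcal S$ we use these gains as prices.

### 2.2 Benchmark and Regret

The oracle knows the instance and receives its updates before the first request. An allocation $N\in\mathbb N^d$ costs it

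$$J(N)=c|N|+T\sum_kp_k\min\{\ell_k,M_k(N)\}.$$

Making the updates during the stream, as in Anonymous (2027), would add between $0$ and $|N|$. Let $B^\star$ be the smallest size of a minimizer of $J$. The regret $\mathrm{Reg}(T)$ is the learner's expected total loss minus $\min_NJ(N)$.

We seek bounds that adapt to the unknown $B^\star$. For a parameter $H$, the *overhead* of a learner on a class $\mathcal C$ is

$$\sup_{\mathcal I\in\mathcal C}\Big[\mathrm{Reg}(T)-\frac THB^\star\Big].$$

Let $A_{\mathcal C}(H)$ be the infimum over learners. One can read $H$ as the largest investment with which the learner tries to compete. Throughout, $K\le T$ and $\max\{d,H_0\}\le H\le T$, where $H_0$ is a large absolute constant. Implied constants depend at most on $c$.

## 3 LOWER BOUND

Both results in this section hold for learners with unlimited checkpoints. They use only instances with $B^\star\le H/32$.

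### 3.1 Transfer Without Diminishing Returns

Anonymous (2027) analyze linear-then-flat curves. The direct extension is the class $\mathcal R$ of nonincreasing losses that are linear and then flat along every ray from the origin. Training $H$ times on every source has overhead $O(dH+\sqrt{KT})$ on this class. The term $dH$ cannot be substantially improved.

**Theorem 1.** $A_{\mathcal R}(H)=\Omega\big(\min\{T,\ dH/\log(dH)\}\big)$.

### 3.2 Transfer With Diminishing Returns

**Theorem 2.**

$$A_{\mathcal D}(H)\ge A_{\mathcal S}(H)=\Omega\Big(\min\Big\{T,\ H+\frac{(dH)^{3/4}}{\sqrt{\log(2d)}}+\sqrt{KT}\Big\}\Big).$$

*For single-run learners, the bound holds without the logarithm.*

The middle term is the cost of unknown transfer. Along one training run the losses are monotone, so $n$ noisy observations carry only about $n^{1/3}$ bits. We show that branching runs reveal little more. On the other hand, a learner limited to $n$ updates needs about $dH/n$ bits to locate the useful sources.

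The term $H$ follows by rescaling the two-instance argument of Anonymous (2027), and it holds in their model with $K=d=1$. It rules out a bound of the form $O(B^\star)+o(T)$ with a uniform constant. Their Theorem 3 has this form when its window size is $o(T)$, so it cannot hold as stated, and we do not use it.

## 4 ALGORITHM

The algorithm first trains a checkpoint whose remaining room for improvement is small. It then routes between that checkpoint and the large model. Training has three components:

- *Source grouping* balances the cost of training against the cost of measurement.
- *Rollback audits* find groups with high prices and increase their share of training.
- *Checkpoint scheduling* produces the rolled-back models cheaply.

**Algorithm 1** Adaptation with Rollback Audits

1. Merge the sources into $q$ groups.
2. Begin an attempt from the base model and the initial labeling. Draw a new path, audit times and audit plans.
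3. For $e=1,\dots,R$:
   - Test the root probes of plan $e$ at $y_{t_e}$. Whenever a non-singleton probe tests positive, test its two halves.
   - As soon as the attempt has more than $q$ positive tests, abandon it and return to step 2.
   - At the end of the audit, for each positive test of a labeled singleton, copy its label to one blank slot.
4. Train the checkpoint $\hat z=\sigma y_n$, where $\sigma$ is the final labeling.
5. On each cluster, run a two-armed bandit algorithm between $\hat z$ and the large model.

The algorithm stops whenever round $T$ is reached. The next three subsections define its terms.

### 4.1 Source Grouping

Let $q$ be the largest power of two not exceeding $\min\{d,(dH)^{1/4}\}$. Split the sources into $q$ groups of size at most $2d/q$. A *step* on a group makes one update on each of its sources. From now on, checkpoints are described by step counts $z\in\mathbb N^q$. Condition (1) continues to hold, with each group's price equal to the sum of its sources' prices.

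Write $f=\sum_kp_kM_k$ and $g=\sum_kp_kg_k$. Serving one request with $z$ gives an unbiased sample of $f(z)$.

Set $h=q\lceil C_0H/q^2\rceil$ for a large constant $C_0$. Since $q^2\le H$,

$$qh\ge C_0H,\qquad dh+q^3=O\big(H+(dH)^{3/4}\big).\tag{2}$$

### 4.2 Rollback Audits

Adding updates can hide a high price. If the loss depends on $\min\{z_1,z_2\}$, neither group helps alone when $z_1=z_2$. By (1), removing updates always exposes a high price. We therefore test by removal.

**Slots.** There are $2q$ slots. A *labeling* $\sigma$ assigns each slot to a group or leaves it blank. Initially each group has one slot and $q$ slots are blank. For $y\in\mathbb N^{2q}$, let $\sigma y\in\mathbb N^q$ give each group the sum of $y$ over its slots.

**Plans.** Let $\lambda=1+\log_2q$. For each *width* $w\in\{1,2,4,\dots,q\}$, a random *plan* picks a uniform set of $w$ slots and halves it recursively down to singletons. Each of the resulting $2w-1$ sets $U$ defines a *probe* $u=(h/w)\mathbf 1_U$. The $\lambda$ unsplit sets give the *root probes*. A plan contains $Z=\sum_w(2w-1)\le4q$ probes. Let $\nu$ be the law of a uniformly chosen probe from a random plan.

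**Path.** Let $R$ be the power of two in $[q\lambda,2q\lambda)$. Put $n_0=D\lambda Z$ for a large integer constant $D$, and $n=Rn_0$. The path is

$$y_0=h\mathbf 1,\qquad y_t=y_{t-1}+u_t,\qquad u_1,\dots,u_n\overset{\text{iid}}\sim\nu.$$

Split $[n]$ into $R$ consecutive blocks of length $n_0$. Audit $e$ uses an independent uniform index $t_e$ from block $e$ and an independent plan.

**Tests.** The *rollback value* of a probe $u\le y$ is

$$\delta_\sigma(y,u)=f(\sigma(y-u))-f(\sigma y).$$

A test estimates this value by serving $Cq^2\lambda$ fresh requests with each of the two checkpoints, for a large constant $C$. The test is *positive* if the estimate is at least $2/q$.

### 4.3 Checkpoint Scheduling

Updates cannot be undone, so a rolled-back model must be trained from a smaller checkpoint. All probes are drawn in advance, which makes it possible to prepare for them.

Let $v_e$ be $y_{t_e}$ minus the coordinatewise maximum of the probes in plan $e$. It is nonnegative because $y_0=h\mathbf 1$. For each dyadic interval $I\subseteq[R]$, let $v_I$ be the coordinatewise minimum of $v_e$ over $e\in I$.

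During audit $e$, the algorithm keeps $\sigma v_I$ for every dyadic $I$ containing $e$. When an interval begins, its checkpoint is trained from that of its parent. When a slot receives a label, the kept checkpoints receive the corresponding steps. The models needed for tests are trained from $\sigma v_e$.

### 4.4 Regret Analysis

**Theorem 3** (Near-optimal adaptation under unknown transfer). *On every instance in $\mathcal D$, steps 1–4 of Algorithm 1, run to completion, take $O\big((H+(dH)^{3/4})\log^5(2d)\big)$ rounds in expectation. Their output satisfies*

$$\mathbb E\sum_kp_k\big[M_k(\hat z)-M_k(N)\big]_+\le\frac{|N|}H\qquad\text{for every }N\in\mathbb N^d.\tag{3}$$

*Consequently,*

$$\mathrm{Reg}(T)\le\frac THB^\star+O\Big(\big(H+(dH)^{3/4}\big)\log^5(2d)+\sqrt{KT}\Big).$$

In (3), a gain on one cluster cannot offset a shortfall on another. Neither (3) nor the training time depends on $K$.

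*Proof sketch.* The argument has four parts.

**Few tests are positive.** Read the path backward from its endpoint. Suppose a random rollback often had a large effect, while undoing the actual last increment rarely did. Then the increments could be compressed below their entropy. The actual increments can have a large effect at most $q$ times, since $f\in[0,1]$.

**High prices do not persist.** A group's number of slots grows at a relative rate proportional to its price. It can double at most $\lambda$ times.

**Rollbacks are cheap.** The schedule costs a logarithmic factor more than the length of the path.

**Low prices suffice.** By (1), they bound the advantage of every allocation on every cluster. Routing adds $O(\sqrt{KT})$. □

For substitutes, a price that is low stays low, so the groups can be handled one at a time.

**Theorem 4** (A single run for substitutes). *On $\mathcal S$, the optimal overhead of single-run learners is*

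$$\Theta\big(\min\{T,\ H+(dH)^{3/4}+\sqrt{KT}\}\big).$$

**Corollary 5** (Threshold for sublinear regret). *Let $\max\{d,H_0\}\le B\le T/32$, and consider instances with $B^\star\le B$. On $\mathcal D$, the minimax regret is*

$$\widetilde O\big(\sqrt{(B+K)T}+(dBT)^{3/7}\big).$$

*On $\mathcal S$, single-run learners can guarantee regret $o(T)$ if and only if*

$$K=o(T),\qquad B=o(T),\qquad dB=o(T^{4/3}).$$

*The same criterion holds for general learners on $\mathcal D$, up to powers of $\log(2d)$.*

## 5 CONCLUSION

Under diminishing returns, competing with every allocation of $H$ updates costs $\widetilde\Theta(H+(dH)^{3/4})$, however the sources interact. The model assumes independent arrivals, access to every source, and losses that do not depend on the order of updates. It excludes negative transfer. We leave open the exact logarithmic factors, and whether a single run can attain the rate on all of $\mathcal D$.

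## A LOWER BOUND PROOFS

Put $B=\lfloor H/32\rfloor$, so that $d\le64B$, and put $c'=\min\{c,1/4\}$. Noise is standard Gaussian. Unless stated otherwise, all clusters are identical and $\ell_k=1/4$. A round is *active* if its action is $m$ or $F$. We use two kinds of instance.

- A **decoy** has $M\ge1/2$ everywhere. Then $B^\star=0$, and the overhead is at least $c'$ times the expected number of active rounds.
- A **rewarding instance** has $M(N)=0$ for some $|N|\le B$. Then $\min J\le cB$, and hence $B^\star\le B$. If the learner's expected loss is at least $T/8$, its overhead is at least $T/8-B-TB/H\ge T/16$.

### A.1 Proof of Theorem 1

*Proof.* Let $s=\lceil\log_2(dB)\rceil$, $b=\lfloor B/s\rfloor$ and $n=\lfloor bd/4\rfloor$. Since $H\ge H_0$, we have $n=\Omega(dH/\log(dH))$. Let $S$ consist of $s$ independent uniform sources, and define

$$M^0(x)=1-\min\Big\{\frac{|x|}{2n},\frac12\Big\},\qquad M^S(x)=1-\min\Big\{1,\max\Big\{\frac{|x|}{2n},\ \min_{j\in S}\frac{x_j}b\Big\}\Big\}.$$

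Both belong to $\mathcal R$. The first is a decoy and the second is rewarding.

Fix $x$ with $1\le|x|\le n$. The two losses agree at $x$ unless every $j\in S$ has $x_j>b|x|/(2n)$. At most $2n/b\le d/2$ sources satisfy this inequality, so they disagree with probability at most $2^{-s}$.

Suppose the overhead is below $c'n/4$. By Markov's inequality, the run on $M^0$ has at most $n$ active rounds with probability at least $3/4$. Given such a run, $M^S$ agrees with $M^0$ on all its checkpoints with probability at least $1-n2^{-s}\ge3/4$. In that event the same run occurs on $M^S$ and loses at least $1/4$ in every round. Hence some $S$ has expected loss at least $T/8$, and the overhead is at least $T/16$. □

### A.2 Proof of Theorem 2

We prove each of the three terms separately.

**The term $\sqrt{KT}$.** Let $p$ be uniform, $\ell_k=1/2$ and $M_k\equiv1/2\pm\Delta$, with independent uniform signs and $\Delta=\frac14\sqrt{K/T}$. Here $B^\star=0$. Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $2\Delta^2T/K=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. In each round the learner therefore serves with the worse model with probability at least $3/8$. Its average regret is at least $3\Delta T/8$.

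**A family of pairs.** Take integers $s,b\ge1$ with $sb\le B$, and a set $S\subseteq[d]$. Define

$$\Psi(x)=\sum_{j\in S}\min\{x_j,b\},\qquad M^+=1-\min\Big\{\frac\Psi{sb},1\Big\},\qquad M^-=1-\min\Big\{\frac\Psi{sb},\frac12\Big\}.$$

Both losses belong to $\mathcal S$. The loss $M^-$ is a decoy, and $M^+$ is rewarding if $|S|\ge s$.

Let $G$ be the event that the learner creates a checkpoint with $\Psi>sb/2$. Let $G_n$ be the event that it does so within its first $n$ active rounds. With common randomness, the two runs coincide up to and including that action.

Suppose the overhead is below $\min\{T/16,c'n/4\}$ and $|S|\ge s$. Outside $G$, every round loses at least $1/4$, so $\mathbb P(G)>1/2$. The decoy run has more than $n$ active rounds with probability at most $1/4$. Writing $P_S$ for the law under $M^+$, we obtain

$$P_S(G_n)\ge1/4\qquad\text{whenever }|S|\ge s.\tag{4}$$

**The term $H$.** Take $s=1$, $b=B$, $S=\{1\}$ and $n=\lfloor B/2\rfloor$. Then $G_n$ is impossible, which contradicts (4).

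**The term $(dH)^{3/4}$.** Let $\Lambda=1$ for single-run learners and $\Lambda=\log_2(2d)$ otherwise.

Cluster labels and large-model observations do not depend on $S$, so we treat them as part of the learner's randomness. Keep only the first $n$ active rounds. If there are fewer, pad the run with evaluations of the newest checkpoint. Active round $i$ gives one observation $\mu_i+\xi_i$, where $\mu_i$ is the loss $M^+$ of the checkpoint served or created.

Call a source *saturated* once it has received $b$ updates in total, over all branches. A *forecaster* predicts $\mu_i$ using only the learner's actions through active round $i$ and the membership in $S$ of the saturated sources.

**Lemma 1** (A short list of forecasters). *For each integer $1\le r\le s$, there is a family $\mathcal V$ of forecasters, independent of $S$, with $\ln|\mathcal V|=O(r\log(n+1))$ and the following property. On every run with $|S|\le4s$, some member has total squared error at most $16n/r^2$. For single-run learners, one can take $\ln|\mathcal V|=O(r)$.*

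*Proof.* In a single run the sequence $\mu_i$ is monotone. For every probability measure on $\mathbb R$, the monotone functions into $[0,1]$ have an $\varepsilon$-cover in $L_2$ of size $e^{O(1/\varepsilon)}$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Apply this with the uniform measure on $[n]$ and $\varepsilon=1/r$.

In general the checkpoints form a tree whose edges are updates. Call an edge *heavy* if it is among the first $b$ updates, in time order, of a source in $S$. There are at most $4sb$ heavy edges. Let $a=\lceil sb/r\rceil\le2sb/r$.

Mark the root. Whenever a new node has $2a$ heavy edges on the path from its nearest marked ancestor, mark the lower endpoint of the $a$-th one. Charge this mark to the last $a$ heavy edges of that path. Every node then stays fewer than $2a$ heavy edges below its nearest marked ancestor, where a node counts as its own ancestor.

Once charged, an edge is among the first $a$ heavy edges below a mark. It therefore cannot be among the last $a$ on a later path of this kind. So no edge is charged twice, and there are at most $4sb/a\le4r$ marks besides the root.

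Describe each mark by the active round in which it was placed, the active round that created its node, and the value of $\Psi$ at that node. There are at most $(n+1)^{12r}$ lists of at most $4r$ such triples.

Each list defines a forecaster. At a checkpoint $x$, it finds the nearest ancestor $x^\circ$ that is the root or is listed as already marked. It adds

$$\sum_{j\in S\text{ saturated}}\big(\min\{x_j,b\}-\min\{x^\circ_j,b\}\big)$$

to the listed value at $x^\circ$, which is zero at the root. It then substitutes the result for $\Psi$ in $M^+$.

For the true list, the only contribution to $\Psi(x)$ left out comes from edges of unsaturated sources of $S$ between $x^\circ$ and $x$. These edges are all heavy. Each forecast therefore has error at most $2a/(sb)\le4/r$. □

Let $Q_S$ be the law of the following artificial run. Choose a uniform forecaster from $\mathcal V$, and give the learner its forecasts plus standard Gaussian noise.

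**Lemma 2** (Change of measure). *If $|S|\le4s$, then*

$$P_S(G_n)\le\tfrac1{16}+16|\mathcal V|^2e^{16n/r^2}Q_S(G_n).$$

*Proof.* Let $\eta_{v,i}$ be the forecast of $v$ minus $\mu_i$. It is determined before $\xi_i$ is drawn, and

$$\frac{dQ_S}{dP_S}=\frac1{|\mathcal V|}\sum_v\exp\sum_i\big(\xi_i\eta_{v,i}-\eta_{v,i}^2/2\big).$$

For each $v$, the variable $\exp\sum_i(-\xi_i\eta_{v,i}-\eta_{v,i}^2/2)$ has mean one under $P_S$. With probability at least $15/16$, all these variables are at most $16|\mathcal V|$. On that event, the summand for $v$ in the display is at least $\exp(-\sum_i\eta_{v,i}^2)/(16|\mathcal V|)$. Keeping only the forecaster supplied by Lemma 1 proves the claim. □

**Lemma 3** (The artificial run rarely succeeds). *Suppose $s\le d/2$ and $n\le bd/16$. Include each source in $S$ independently with probability $\rho=2s/d$. Then $\mathbb E_SQ_S(G_n)\le e^{-s/4}$.*

*Proof.* In the artificial run, we may draw the membership of a source when it becomes saturated, and draw the remaining memberships at the end. Let $a_j$ be the final number of updates on source $j$, divided by $b$ and capped at one. Then $a_j$ is known when the membership of $j$ is drawn, and $\sum_ja_j\le n/b$.

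For $a\in[0,1]$ we have $1+\rho(e^a-1)\le e^{2\rho a}$. Conditioning successively shows that $Y=\sum_{j\in S}a_j$ satisfies

$$\mathbb Ee^Y\le e^{2\rho n/b}\le e^{s/4}.$$

The event $G_n$ implies $Y>s/2$. Markov's inequality finishes the proof. □

*Completion of the proof of Theorem 2.* Put $X=(dB)^{3/4}/\sqrt\Lambda$. If $X\le B$, the term $H$ already gives the result. Assume $X>B$, which implies $B\le d^3$. Choose a large constant $C_1$, then a small constant $\kappa$, and set

$$n=\lfloor\kappa X\rfloor,\qquad r=\lceil(n/\Lambda)^{1/3}\rceil,\qquad s=\lceil C_1r\Lambda\rceil,\qquad b=\lfloor B/s\rfloor.$$

Since $d\le64B$ and $H_0$ is large, $n\ge\Lambda$. Therefore

$$s\le4C_1n^{1/3}\Lambda^{2/3}\le4C_1\kappa^{1/3}\,dB/X.$$

For small $\kappa$ this gives $s\le d/128\le B/2$ and $ns\le dB/32$. Thus $b\ge B/(2s)$ and $n\le bd/16$, as Lemma 3 requires.

We also have $n\le d^4$ and $n/r^2\le r\Lambda$. The factor in Lemma 2 is therefore at most $e^{C_2r\Lambda}$, for an absolute constant $C_2$.

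By Chebyshev's inequality, $s\le|S|\le4s$ with probability at least $1/2$. Averaging (4) over these sets and applying Lemmas 2 and 3 yields

$$\tfrac3{32}\le\exp(C_2r\Lambda-s/4).$$

This is false for large $C_1$. Hence the overhead is at least $\min\{T/16,c'n/4\}$. □

## B ADDITIONAL ALGORITHM DETAILS AND PROOFS

Sections B.1–B.3 concern one attempt of Algorithm 1. We may attach an independent stream of requests and noise to each test. Labels depend only on test results. Consequently, the time and plan of audit $e$ are independent of the path, of the earlier audits, and of the labeling in force at audit $e$.

An attempt makes at most $R\lambda+2q=O(q\lambda^2)$ tests. Call a test *accurate* if its error is at most $1/q$. Each sample of $f$ is sub-Gaussian with variance proxy at most 2. For large $C$, a union bound gives

$$\mathbb P(\text{some test is inaccurate})\le\frac1{4q}.\tag{5}$$

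### B.1 Rollback Analysis

Call a probe $u$ *visible* at $(\sigma,y)$ if $u\le y$ and $\delta_\sigma(y,u)\ge1/q$. An accurate test can be positive only for a visible probe.

Let $\sigma_t$ be the labeling used by the audit of the block containing $t$. If the attempt is abandoned, keep the labeling fixed from then on. Define

$$\pi_t=\nu\{u:\ u\text{ is visible at }(\sigma_t,y_t)\}.$$

**Lemma 4** (Visible rollbacks are rare). $\ \mathbb E\sum_{t=1}^n\pi_t\le q+4q\ln(nq+1)$.

*Proof.* Let $E$ be the set of indices $t$ at which the actual increment $u_t$ is visible at $(\sigma_t,y_t)$. Labels are only added, so $f(\sigma_ty_t)$ is nonincreasing in $t$, with $\sigma_0=\sigma_1$. It drops by at least $1/q$ at each $t\in E$. Hence $|E|\le q$.

Consider the record $\theta=(y_n,E,(\sigma_t)_{t\le n})$. Each coordinate of $y_n$ is a multiple of $h/q$ in $[h,(n+1)h]$. Each initially blank slot receives at most one label, in one block. The number of possible records is therefore at most

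$$(nq+1)^{2q}(n+1)^q(Rq+1)^q\le(nq+1)^{4q}.$$

Fix a possible record $\theta'=(y',E',(\sigma'_t))$, without conditioning on it. Define the backward path $y'_t=y'-\sum_{t'>t}u_{t'}$. Let $\pi'_t$ be the $\nu$-probability of visibility at $(\sigma'_t,y'_t)$, which is zero if $y'_t$ has a negative coordinate. Set

$$W_{\theta'}=\prod_{t\notin E'}e^{\pi'_t}\,\mathbf 1\{u_t\text{ is not visible at }(\sigma'_t,y'_t)\}.$$

The point $y'_t$ depends only on $u_{t+1},\dots,u_n$. Integrate over $u_1,u_2,\dots,u_n$ in this order. Each factor has conditional mean $e^{\pi'_t}(1-\pi'_t)\le1$, so $\mathbb EW_{\theta'}\le1$.

For the realized record, the backward path is the actual path, and $W_\theta\ge\exp(\sum_t\pi_t-q)$. Thus

$$\mathbb E\exp\Big(\sum_t\pi_t-q\Big)\le\sum_{\theta'}\mathbb EW_{\theta'}\le(nq+1)^{4q}.$$

Jensen's inequality proves the lemma. □

**Lemma 5** (Completion). *For a sufficiently large constant $D$, an attempt is completed with probability at least $1/2$.*

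*Proof.* Given the path and the earlier audits, the expected number of visible probes in plan $e$ is $Z/n_0$ times the sum of $\pi_t$ over block $e$. Now $Z/n_0=1/(D\lambda)$ and $n\le8Dq^2\lambda^2$. By Lemma 4, the expected total over all plans is $O(q\log(D)/D)$, which is at most $q/4$ for large $D$.

With probability at least $3/4$, there are thus at most $q$ visible probes. If all tests are also accurate, the attempt is completed. Apply (5). □

### B.2 Price Analysis

Let $z_e=\sigma_{t_e}y_{t_e}$ be the checkpoint examined in audit $e$, and let $\bar g=\frac1R\sum_eg(z_e)$.

**Lemma 6** (Average prices are low). *For every group $i$,*

$$\mathbb E[\bar g_i\mid\text{the attempt is completed}]\le\frac{56}{qh}.$$

*Proof.* Put $X_e=qh\,g_i(z_e)$. Coordinate $i$ of $z_e$ is at least $h$. Removing $h$ steps of group $i$ and applying (1) gives $h\,g_i(z_e)\le1$, so $X_e\le q$.

Let $a_e\in[1,2q]$ be the number of slots labeled $i$ at audit $e$. If $X_e\ge3$, choose the width $w$ with $w\le X_e/3<2w$, and let $V_e$ count the slots labeled $i$ in the root set of that width. Otherwise put $V_e=0$. Given the path, the earlier audits and $t_e$, the root set is uniform. So, when $X_e\ge3$, the conditional mean of $V_e/a_e$ is

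$$\frac w{2q}\ge\frac{X_e}{12q}.\tag{6}$$

By (1), every probe of this width that contains a slot labeled $i$ has rollback value at least $(h/w)g_i(z_e)\ge3/q$. If audit $e$ finishes and its tests are accurate, splitting therefore reaches all $V_e$ slots. In that case $a_{e+1}\ge a_e+V_e$. Since $0\le V_e/a_e\le1$,

$$V_e/a_e\le\log_2(1+V_e/a_e)\le\log_2a_{e+1}-\log_2a_e.$$

Let $\Gamma_e$ be the event that all audits before $e$ finished with accurate tests. The inequality above telescopes, except possibly for one last term of size at most one. Hence

$$\sum_e\mathbf 1_{\Gamma_e}V_e/a_e\le\log_2(2q)+1\le2\lambda.$$

The event $\Gamma_e$ is determined by the path and the earlier audits. By (6),

$$\mathbb E\sum_e\mathbf 1_{\Gamma_e}X_e\le3R+24q\lambda\le27R.$$

A completed attempt with accurate tests lies in every $\Gamma_e$. Using (5) and $X_e\le q$,

$$\mathbb E\big[qh\,\bar g_i\,\mathbf 1\{\text{completed}\}\big]\le27+\tfrac14\le28.$$

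Divide by the completion probability from Lemma 5. □

### B.3 Checkpoint Scheduling Analysis

**Lemma 7** (Cost of an attempt). *An attempt, including step 4, takes $O(dh\lambda^5+q^3\lambda^3)$ rounds in expectation.*

*Proof.* For each width, the probes at one depth of splitting have total size $h$. Thus $\mathbb E_\nu|u|\le\lambda^2h/Z$, and

$$\mathbb E|y_n|\le2qh+RD\lambda^3h=O(qh\lambda^4).$$

Also $|y_{t_e}-v_e|\le\lambda h$. Since the path is increasing,

$$P:=\sum_{e<R}|v_{e+1}-v_e|\le|y_n|+2R\lambda h.$$

We count steps by their purpose.

- The checkpoint for the interval $[R]$ and the output each take at most $|y_n|$ steps.
- Building the checkpoint for $I$ from that of its parent $I'$ takes at most $|v_I-v_{I'}|$ steps. Coordinate by coordinate, this is at most the variation of $(v_e)$ within $I'$. Each of the $\log_2R=O(\lambda)$ levels therefore costs at most $2P$.
- Labeling slot $a$ adds at most $(y_n)_a$ steps to each of the $O(\lambda)$ kept checkpoints. All labels together cost $O(\lambda|y_n|)$.
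- Each of the $O(q\lambda^2)$ tests needs at most $2\lambda h$ steps from $\sigma v_e$.

The expected total is $O(qh\lambda^5)$ steps, each lasting at most $2d/q$ rounds. The tests also serve $O(q^3\lambda^3)$ requests. □

### B.4 Proof of Theorem 3

*Proof.* **Training time.** Attempts are independent and identically distributed. By Lemma 5 and Wald's identity, their expected total length is at most twice that of one attempt. Lemma 7, (2) and $\lambda\le\log_2(2d)$ give the stated bound.

**Comparison with every allocation.** Given $N\in\mathbb N^d$, let $N'_i$ be its largest coordinate in group $i$. Then $|N'|\le|N|$, and the step counts $N'$ give at least $N_j$ updates to every source $j$. For any $z\le\hat z$, monotonicity and (1) give

$$M_k(\hat z)-M_k(N)\le M_k(z)-M_k(z+N')\le g_k(z)\cdot N'.$$

The right side is nonnegative, so

$$\sum_kp_k\big[M_k(\hat z)-M_k(N)\big]_+\le g(z)\cdot N'.\tag{7}$$

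Average (7) over the checkpoints $z_1,\dots,z_R\le\hat z$ of the completed attempt. For $C_0\ge56$, Lemma 6 and (2) give $\mathbb E\bar g_i\le1/H$ for every $i$. This proves (3).

**Serving.** For two arms with means in $[0,1]$ and 1-sub-Gaussian noise, MOSS has expected regret $O(\sqrt t)$ at horizon $t$ (Lattimore & Szepesvári, 2020, Theorem 9.1). Doubling removes the need to know $t$. Running one copy per cluster costs $O(\sqrt{KT})$ by Cauchy–Schwarz.

Let $\tau$ be the training time. Each training round loses at most 2. The learner's expected loss is therefore at most

$$2\,\mathbb E\tau+T\,\mathbb E\sum_kp_k\min\{\ell_k,M_k(\hat z)\}+O(\sqrt{KT}).$$

By (3), the middle term is at most $J(N)+T|N|/H$ for every $N$. Take a smallest minimizer of $J$. □

### B.5 Proof of Theorem 4

*Proof.* Theorem 2 gives the lower bound, and always playing $L$ has regret at most $T$. For the remaining bound, use the groups of Section 4.1 and process them in order.

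On reaching group $i$, estimate the current average loss $f_0$ from $q^2$ served requests. Then, for $b=1,2,\dots$, make $h$ steps on group $i$ and estimate the new average loss $f_b$ in the same way. Leave the group at the first $b$ with $\hat f_0-\hat f_b<b/q$, and call this index $\beta_i$. Let $\hat z$ be the final checkpoint.

Condition on the history before group $i$, and define estimates for all $b$ as if training on it continued. The scaled errors $\varepsilon_b=q(\hat f_b-f_b)$ are sub-Gaussian with variance proxy at most 2. Summing their tail bounds over $b$ shows that

$$W_i=\sup_{b\ge1}\big[\,|\varepsilon_0-\varepsilon_b|-b/2\,\big]_+\quad\text{satisfies}\quad\mathbb EW_i=O(1).$$

**Training time.** If the learner does not stop at $b$, then $b\le q(f_0-f_b)+b/2+W_i$. Therefore

$$\beta_i\le1+2q(f_0-f_{\beta_i})+2W_i.$$

The decreases in $f$ over all groups sum to at most one, so $\mathbb E\sum_i\beta_i=O(q)$. The expected number of rounds is $O(dh+q^3)$.

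**Prices.** Let $z^{(i)}$ be the checkpoint at which the learner leaves group $i$. By (1) and the stopping rule,

$$q\beta_ih\,g_i(z^{(i)})\le q(f_0-f_{\beta_i})\le\tfrac32\beta_i+W_i.$$

For substitutes, prices never increase with further training. Hence $\mathbb Eg_i(\hat z)=O(1/(qh))$, which is at most $1/H$ for large $C_0$. Inequality (7) with $z=\hat z$ gives (3). The serving argument of Section B.4 and (2) complete the proof. □

### B.6 Proof of Corollary 5

*Proof.* If $(dBT)^{3/7}\ge T$, the first claim follows by always playing $L$. Otherwise

$$H=\min\{\sqrt{BT},\ (BT)^{4/7}d^{-3/7}\}$$

lies in $[B,T]$, and Theorem 3 gives the stated regret.

If the three conditions hold, let $H/B\to\infty$ slowly enough that $H=o(T)$ and $dH=o(T^{4/3})$. Theorem 4 then gives regret $o(T)$.

Conversely, apply Theorem 2 with $H=32B$. Its instances have $B^\star\le B$, and regret is at least overhead. Each of the three conditions is therefore necessary.

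For general learners on $\mathcal D$, repeat both arguments with Theorem 3 and the general form of Theorem 2. □
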